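# Convex Regularizers for All Algebraic Models and their Application to Multitask Learning and Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured regression works well when a convex regularizer matches the structure of the signal, and such regularizers have mostly been found one model at a time. In this paper we consider all models that are parametrized by polynomials, with $k$ parameters and degree $d$. The main contribution is a proof that every such model has a single norm whose minimization recovers any given signal of the model exactly from $O(k^5\log k+k^4\log d)$ Gaussian measurements. The bound does not depend on the ambient dimension, the coefficients of the model, or the signal. It needs no incoherence, separation or conditioning assumption, and it holds at singular points. Error bounds are derived for squared error loss, and uniform recovery is established under a restricted isometry property. We also show that order $k\log d$ measurements can be necessary, and that for general sets convex recovery can need exponentially more measurements than nonconvex recovery. The result is statistical: we do not claim that the norm can be evaluated efficiently.

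## 1 Introduction

Multitask learning relies on a model of how the tasks are related, and the model usually enters the estimate through a convex regularizer. The sparse overlapping sets lasso of Rao, Cox, Nowak and Rogers [1] is a typical case. A norm is designed for a family of patterns, and an error bound is derived for that norm. The hope is that a suitable norm always exists, with a sample complexity governed by the number of parameters of the model and not by the number of features.

In this paper, we prove that this hope is justified, up to a polynomial, for every algebraic model. The norm is obtained from optimal transport and the minimax theorem. Most of the work goes into a geometric inequality: the total Monge–Ampère mass of a Lipschitz convex function along an algebraic set is bounded in terms of the dimension and degree of the set, however singular the set may be.

### 1.1 Algebraic Models

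An algebraic model is a set of signals $\Psi(\theta)$, where $\Psi$ is a polynomial map, together with their limits. Such a set may have cusps, thin folds and nearly touching sheets at arbitrarily small scales. Replacing it by a net only gives approximate recovery, and bounds based on curvature degenerate near its singularities.

Past work shows that these features do not trouble nonconvex decoders. A number of measurements proportional to the dimension suffices for identifiability [2]. Covering bounds [3] give a restricted isometry property, and hence stable recovery by exhaustive search [4].

For convex programs, the frameworks in [5, 6, 7] analyze a regularizer once it is given. The natural candidates often fail. Combinations of norms cannot exploit simultaneous structures [8]. The bound in [9] for low rank tensors is exponential in the order of the tensor. Total variation minimization needs a separation condition for signed spikes [10]. Traonmilin, Gribonval and Vaiter [11] ask for the best convex regularizer of a general model, and answer the question, under a restricted isometry criterion, for sparse vectors and low rank matrices. Regularizers adapted to a data distribution are studied in [12]. We are not aware of an earlier guarantee, polynomial in $k$ and $\log d$, for convex recovery of general algebraic models.

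### 1.2 Applications

In the fMRI problem of [1], brains are only roughly aligned across subjects. Treating the misalignment as an unknown continuous shift turns a finite family of sparsity patterns into a curved, singular model. Our results cover this model. They also cover low rank tensors of every order, including limits of such tensors, and spikes with arbitrarily close locations.

### 1.3 Organization

Section 2 sets up the problem and states the main theorem. In Section 3 we construct the regularizer and derive its key properties. Section 4 gives error bounds for linear regression, and Section 5 gives examples and a lower bound. The geometric inequality is proved in the Appendix.

## 2 Regularizers for Algebraic Models

We write $\|\cdot\|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $C$ for absolute constants that may change from line to line. For a convex function $f$, the subdifferential is $\partial f(x)$ and the directional derivative is $f'(x;v)$.

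We observe $y=\Phi x^\star+\eta$, with $\Phi\in\mathbb R^{n\times p}$, and consider the programs

$$\hat x\in\arg\min_x\ \frac1{2n}\|y-\Phi x\|^2+\lambda_nh(x),\tag{1}$$

$$\hat x\in\arg\min_x\ h(x)\quad\text{s.t.}\quad\|y-\Phi x\|\le\epsilon.\tag{2}$$

**Definition 2.1.** Let $k,d\ge2$. A set $K\subset\mathbb R^p$ is a *$(k,d)$-model* if it lies in the closure of $\Psi(\mathbb R^k)$ for some polynomial map $\Psi$ of degree at most $d$.

Linear images of $(k,d)$-models are $(k,d)$-models. A union of $M$ of them is a $(k+1,d+M)$-model, by Lagrange interpolation in one more parameter.

Sets defined by equations are also included. A generic point of an irreducible complex variety of dimension $k$ and degree $d$ has the form $v(u)/q(u)$, where $u\in\mathbb C^{k+1}$ and $v,q$ have degree at most $d$ (the Kronecker parametrization, see [13]). The map $(\lambda,u)\mapsto\operatorname{Re}(\lambda v(u))$ shows that its real points form a $(2k+4,d+1)$-model. Thus every semialgebraic set is a model, with parameters controlled by its dimension and the degree of its Zariski closure.

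As in [6, 7], we measure the quality of a regularizer $f$ at $x$ by

$$\delta(f,x)=\mathbb E\operatorname{dist}^2(g,\partial f(x)).$$

**Theorem 2.2.** *For every $(k,d)$-model $K\subset\mathbb R^p$ there is a norm $h$ such that*

$$\delta(h,x)\le\delta_\star:=Ck^4(k\log k+\log d)\qquad\text{for all }x\in K.$$

We make two reductions. First, we replace $\Psi(\theta)$ by $\lambda\Psi(\theta)$ and $K$ by the closure of the image. This raises $k$ and $d$ by one and makes $K$ a closed symmetric cone.

Second, we work in the span of $K$, whose dimension is at most $(d+1)^k$. A norm on the span extends to $\mathbb R^p$ by composing with the orthogonal projection and adding a large multiple of the distance to the span. This increases $\delta$ by at most one. In the sequel, $K$ therefore spans $\mathbb R^p$, and $p\le(d+1)^k$.

## 3 Key Properties of the Regularizer

The results of this section do not depend on the loss function.

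**Lemma 3.1.** *Let $\Psi:\mathbb R^k\to\mathbb R^p$ have degree at most $d$, with $p\le(d+1)^k$. Let $\theta_1,\dots,\theta_r$ be distinct points where $D\Psi$ has rank $k$, and let $\Pi_i$ be the orthogonal projection onto the range of $D\Psi(\theta_i)$. Every convex $R$-Lipschitz function $f$ satisfies*

$$\sum_{i=1}^r\operatorname{vol}_k\big(\Pi_i\,\partial f(\Psi(\theta_i))\big)\le R^k\exp\big(Ck^4(k\log k+\log d)\big).$$

When $\Psi$ is linear, these sets have disjoint interiors and lie in a ball of radius $R$. Curvature allows them to overlap, and the lemma bounds the total overlap independently of $r$. We defer the proof to the Appendix.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that the points $x_i=\Psi(\theta_i)$ are distinct, and let $R=2\sqrt p$. For every probability vector $\mu$ there is a convex $R$-Lipschitz $f$ with*

$$\sum_i\mu_i\,\delta(f,x_i)\le Ck^4(k\log k+\log d).$$

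**Proof.** We may assume that all $\mu_i>0$. Let $\gamma$ be Gaussian measure and $B_R$ the ball of radius $R$, so that $\gamma(B_R)\ge3/4$. By semidiscrete optimal transport [14], there are constants $c_i$ such that, with $\varphi(u)=\max_i(\langle u,x_i\rangle-c_i)$, the cells

$$A_i=\{u\in B_R:\ \varphi(u)=\langle u,x_i\rangle-c_i\}$$

satisfy $\gamma(A_i)=\mu_i\gamma(B_R)$. The function $f(x)=\max_{u\in B_R}(\langle u,x\rangle-\varphi(u))$ is convex and $R$-Lipschitz, and $A_i\subset\partial f(x_i)$.

Put $v_i=\operatorname{vol}_k(\Pi_iA_i)$. For $a\in\Pi_iA_i$, let $A_{i,a}=\{w\in\ker\Pi_i:a+w\in A_i\}$. By Fubini's theorem, some $a$ satisfies

$$e^{-\|a\|^2/2}\,\gamma(A_{i,a})\ge\frac{\mu_i}{2v_i},$$

where $\gamma$ now denotes Gaussian measure on $\ker\Pi_i$. Talagrand's transportation inequality [15] gives $\mathbb E\operatorname{dist}^2(g,A)\le2\log(1/\gamma(A))$ for every Borel set $A$. Hence

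$$\delta(f,x_i)\le k+\|a\|^2+2\log\frac1{\gamma(A_{i,a})}\le k+2\log\frac{2v_i}{\mu_i}.$$

By Jensen's inequality the $\mu$-average is at most $k+2\log(2\sum_iv_i)$. The result follows from Lemma 3.1. ∎

**Proof of Theorem 2.2.** If $p\le k$, the Euclidean norm works, so assume $p>k$. Let $\mathcal F$ be the set of convex $R$-Lipschitz functions vanishing at $0$. It is convex, and compact under locally uniform convergence.

The function $\delta(f,x)$ is convex in $f$, because subgradients add. It is jointly lower semicontinuous in $(f,x)$, by Fatou's lemma and because limits of subgradients are subgradients.

Let $\delta_0$ be the bound in Lemma 3.2. By Sion's minimax theorem, for points as in that lemma some $f\in\mathcal F$ has $\max_i\delta(f,x_i)\le\delta_0$. The rank condition can be arranged by a small perturbation of $\Psi$, so by semicontinuity this holds for every finite subset of $\Psi(\mathbb R^k)$. Compactness gives one $f$ for all of $\Psi(\mathbb R^k)$, and semicontinuity extends the bound to $K$.

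Since $K$ is a cone, each function $f(tx)/t$ with $t>0$ obeys the same bound. So does their limit $f_\infty$ as $t\to\infty$, which is sublinear. By convexity and symmetry, so does the seminorm $(f_\infty(x)+f_\infty(-x))/2$. Adding $\|x\|$ gives a norm $h_0$ with $\delta(h_0,x)\le(\sqrt{\delta_0}+1)^2$ on $K$.

Finally, as in [11], let $h$ be the norm with unit ball $\operatorname{conv}\{x\in K:h_0(x)\le1\}$. Then $h\ge h_0$, with equality on $K$. Hence $\partial h(x)\supset\partial h_0(x)$ for $x\in K$. ∎

From now on $h$ is this norm, and we take $\delta_\star\ge1$.

**Lemma 3.3.** *Let $x\in K$, and let $\Phi$ have independent standard Gaussian entries, with $n\ge100\delta_\star$. With probability at least $1-e^{-n/200}$,*

$$\|\Phi v\|\ge\tfrac12\sqrt n\,\|v\|\quad\text{whenever}\quad h'(x;v)\le\tfrac14\sqrt n\,\|v\|.$$

**Proof.** Unit vectors satisfy $\langle g,v\rangle\le\operatorname{dist}(g,\partial h(x))+h'(x;v)$. The unit vectors in question therefore form a set of Gaussian width $w\le0.35\sqrt n$. By Gordon's theorem [16], $\|\Phi v\|\ge\sqrt{n-1}-w-t$ on this set with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt n/10$. ∎

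Let $K_m$ denote the set of sums of $m$ elements of $K$, and fix $m=\lceil100\delta_\star\rceil+2$.

**Lemma 3.4.** *If $x\in K$ and $h(x+v)\le h(x)$, then $v$ is a convex combination of vectors in $K_m$ of length at most $4\|v\|$.*

**Proof.** By Lemma 3.3 and Markov's inequality, there is a matrix $G$ with $m-2$ rows that satisfies the conclusion of that lemma and also $\|Gv\|\le2\sqrt{m-2}\,\|v\|$. The point $x+v$ lies in the compact convex set

$$\{z:\ h(z)\le h(x),\ G(z-x)=Gv\},$$

and every $z$ in this set has $\|z-x\|\le4\|v\|$. By Dubins' theorem [17], each of its extreme points is a convex combination of at most $m-1$ extreme points of the ball $\{h\le h(x)\}$. These lie in $K$, so $z-x\in K_m$ for every extreme point $z$. ∎

## 4 Consistency with Squared Error Loss

We now combine the results above into recovery guarantees.

**Theorem 4.1.** *Let $x^\star\in K$.*

*(a) Suppose $\Phi$ has independent standard Gaussian entries and $n\ge100\delta_\star$. If $\eta=0$ and $\epsilon=0$, then (2) returns $x^\star$ with probability at least $1-e^{-n/200}$. If $\eta$ is fixed, $\lambda_n>0$ and $n\lambda_n\ge\|\eta\|$, then with probability at least $1-e^{-n/200}-e^{-t^2/2}$ every solution of (1) satisfies*

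$$\|\hat x-x^\star\|\le16\lambda_n(\sqrt{\delta_\star}+t).$$

*(b) Suppose $\big|\frac1n\|\Phi u\|^2-\|u\|^2\big|\le\frac1{32}\|u\|^2$ for all $u\in K_{2m}$. Then, simultaneously for all $x^\star\in K$ and $\|\eta\|\le\epsilon$, every solution of (2) satisfies $\|\hat x-x^\star\|\le3\epsilon/\sqrt n$.*

*(c) Let $\Phi$ be arbitrary and $\eta\sim\mathcal N(0,\sigma^2I)$. Let $\tilde h$ be the norm given by Theorem 2.2 for $\Phi K$. Then (1), with regularizer $\tilde h(\Phi x)$ and $\lambda_n=\sigma/n$, satisfies $\mathbb E\frac1n\|\Phi(\hat x-x^\star)\|^2\le\sigma^2\delta_\star/n$.*

**Proof.** Write $v=\hat x-x^\star$.

(a) In the noiseless case $h'(x^\star;v)\le0$ and $\Phi v=0$, so $v=0$ by Lemma 3.3. For (1), put $\lambda=n\lambda_n$. The optimality condition and monotonicity of $\partial h$ give

$$\|\Phi v\|^2\le\langle\eta,\Phi v\rangle-\lambda h'(x^\star;v)\le\lambda\|v\|\operatorname{dist}\big(\Phi^T\eta/\lambda,\ \partial h(x^\star)\big).\tag{3}$$

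The first inequality implies $h'(x^\star;v)\le\|\Phi v\|$. Together with Lemma 3.3, this gives $\|\Phi v\|\ge\frac14\sqrt n\|v\|$.

The vector $\Phi^T\eta/\lambda$ has the law of $\alpha g$ with $\alpha\le1$. By Jensen's inequality and Gaussian concentration, the distance in (3) is at most $\sqrt{\delta_\star}+t$ with probability at least $1-e^{-t^2/2}$. Substituting in (3) proves the bound.

(b) By polarization, $|\frac1n\langle\Phi u,\Phi u'\rangle-\langle u,u'\rangle|\le\frac1{32}\|u\|\|u'\|$ for $u,u'\in K_m$. Expanding $v$ as in Lemma 3.4 gives $\frac1n\|\Phi v\|^2\ge\frac12\|v\|^2$. Now use $\|\Phi v\|\le2\epsilon$.

(c) The argument for (3) gives $\|\Phi v\|\le\sigma\operatorname{dist}(\eta/\sigma,\partial\tilde h(\Phi x^\star))$. ∎

For independent Gaussian noise, taking $\lambda_n=2\sigma/\sqrt n$ in (a) gives squared error $O(\sigma^2\delta_\star/n)$. Since $K_{2m}$ is a $(2mk,d)$-model, the covering bounds of [3] show that Gaussian matrices meet the hypothesis of (b) with $n$ polynomial in $k$ and $\log d$. Part (c) needs no restricted strong convexity assumption.

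## 5 Examples and a Lower Bound

### 5.1 Misaligned Tasks, Tensors and Spikes

Consider $\mathcal T$ subjects with $N$ voxels each, and any family of sparse overlapping patterns with at most $s$ nonzero coefficients in total. Suppose the pattern of each subject is moved by an unknown continuous shift, using trigonometric interpolation. The substitution $\tan(\tau/2)$ makes the dependence on a shift $\tau$ rational, and the denominators can be absorbed into the coefficients. There are at most $(N\mathcal T)^s$ supports, so we may take $k=s+3\mathcal T+1$ and $\log d=O(s\log(N\mathcal T))$.

The sample size is thus polylogarithmic in the number of voxels. Theorem 4.1(b) applies to the block diagonal designs of [1], because its hypothesis can be checked one task at a time.

Tensors of order $q$, side $N$ and border rank at most $r$ form a $(qNr,q)$-model. Tensor trains of rank $r$ form a $(qNr^2,q)$-model. In both cases a norm recovers every such tensor from a number of measurements polynomial in $q$, $N$ and $r$. The bound in [9] grows like $N^{\lceil q/2\rceil}$.

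The first $N$ Fourier coefficients of $r$ spikes form a $(3r,2N+1)$-model. A norm recovers this vector from $\operatorname{poly}(r)\log N$ Gaussian measurements, however close the spikes are.

### 5.2 The Role of the Degree

One might hope to replace $k$ and $d$ by the number of measurements that a nonconvex decoder needs. This is not possible.

**Theorem 5.1.** *Let $p=k\ell$ and $K=\{\sum_{i\le p}b_i4^{-i}e_i:\ b\in\{0,1\}^p\}$. Then $K$ is a $(k,2^\ell)$-model, and $C\log p$ Gaussian measurements give a restricted isometry on $K-K$ with high probability. Yet for every convex $f:\mathbb R^p\to\mathbb R$ there is $x^\star\in K$ with the following property. If $n\le p/2$ and $\Phi$ is Gaussian, then with probability at least $1/2$, $x^\star$ is not the unique minimizer of $f$ subject to $\Phi x=\Phi x^\star$.*

**Proof.** Each block of $\ell$ coordinates takes $2^\ell$ values, which lie on a polynomial curve of degree less than $2^\ell$. Every $z\in K-K$ has $\|z\|_1\le\frac43\|z\|$, so the normalized differences have Gaussian width $O(\sqrt{\log p})$. The restricted isometry follows from [16].

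Let $x^\star$ maximize $f$ on $K$. Then $f\le f(x^\star)$ on the box $\operatorname{conv}K$, whose tangent cone at $x^\star$ is an orthant. By Wendel's formula [18], $\ker\Phi$ meets this orthant only at $0$ with probability $2^{1-p}\sum_{i<n}\binom{p-1}{i}\le1/2$. ∎

## 6 Conclusions and Extensions

We have shown that every algebraic model has a convex regularizer with sample complexity polynomial in its number of parameters and logarithmic in its degree. By Theorem 5.1, the dependence on the degree is optimal for each fixed $k$. We have not determined the optimal power of $k$: the lower bound is $k\log d$, and the upper bound is $k^5\log k+k^4\log d$. Future work includes closing this gap and identifying the models for which a norm of this quality can be evaluated efficiently.

## 7 Appendix

Here we prove Lemma 3.1. We first show that the curvature of an algebraic graph is dominated by the Hessian of a Lipschitz convex function, and then count critical points.

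Several ideas have classical sources. The link between kinks of convex functions and graphs of differences of convex functions is due to Zajíček [19]. We append Jacobian equations and never eliminate variables, as in Khovanskii's method [20]; this avoids doubly exponential bounds. Lemma 7.1 is a quantitative form of Mostowski's regular projections [21]. The completion by cylinders in Section 7.2.2 is an explicit version of the microlocal cut-off of [22].

### 7.1 Systems of Equations

We work with polynomials in $\theta\in\mathbb R^{k+1}$. Put

$$D_j=(8k+8)^{k-j}d,\qquad\Delta=D_0^{k+1},\qquad\text{so that}\quad\log\Delta\le Ck(k\log k+\log d).$$

Factors such as $4^k$ and powers of $k$ will be absorbed into $\Delta^C$.

A *$j$-system* is a list $P$ of $k-j$ polynomials of degree at most $D_j$. Its zero set on the unit sphere is denoted by $Z$. A *function* on the system is a polynomial of degree at most $D_j$.

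For functions $u=(u_1,\dots,u_j)$, let $[u]$ be the Jacobian determinant of $(\|\theta\|^2,P,u)$. A point of $Z$ is *regular for $u$* if $[u]\ne0$. Near such a point $Z$ is a manifold with chart $u$, and any further function $z$ equals $\psi(u)$. We call $\psi$ a *branch* of $z$ over $u$. We use three facts.

* **(F1)** By Cramer's rule, $[u]\nabla\psi$ and $[u]^3\nabla^2\psi$ are given by polynomials in $\theta$ of degrees at most $(k+1)D_j$ and $3(k+1)D_j$.
* **(F2)** Appending a polynomial $Q$ of degree at most $D_{j-1}$ gives a $(j-1)$-system. A regular point with $Q=0$ and $dQ|_{TZ}\ne0$ is regular for any $j-1$ functions that form a chart of $Z\cap\{Q=0\}$. By (F1), this applies to the level sets of a first derivative of $\psi$.
* **(F3)** By Bézout's inequality, at most $\Delta$ regular points lie over any value of $u$. The image of the regular points under any $j+1$ functions lies in a hypersurface of degree at most $\Delta$.

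**Lemma 7.1.** *Let $e_0\in\mathbb R^j$ be a unit vector, with $j\le k$. There is a random unit vector $e$, with $\|e-e_0\|\le1/(20j)$, that has the following property. If $q$ is a square-free polynomial on $\mathbb R^j$ of degree at most $\Delta$ and $q(u)\ne0$, then with probability at least $1/2$,*

$$0<\|\nabla q\|\le\Delta^C|\partial_eq|\quad\text{at every zero of }q\text{ on }u+\mathbb Re.$$

**Proof.** Normalize $e_0+v$, where $v$ is uniform on a cube $[-r,r]^{j-1}\subset e_0^\perp$ and $r=1/(20j^2)$. Consider $q(u+\rho(e_0+v))$ as a polynomial in $\rho$. A generic line through $u$ meets $\{q=0\}$ transversally. So the product of its leading coefficient and its discriminant is a nonzero polynomial in $v$, of degree at most $2\Delta^2$.

Fix all coordinates of $v$ except $v_a$, and put $r_1=r/(8j\Delta^2)$. Except with probability $1/(4j)$, this product has no complex zero within $r_1$ of $v_a$. On that disc each root $\rho$ is simple, holomorphic and nonzero. It is either constant or takes each value at most $\Delta$ times.

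The image of $\log\rho$ therefore contains no disc of radius greater than $\pi\Delta$. Bloch's theorem gives $|\partial_a\rho/\rho|\le C\Delta/r_1$ at the center. Implicit differentiation gives $\partial_aq=-(\partial_a\rho/\rho)\,\partial_{e_0+v}q$. A union bound over $a$ finishes the proof. ∎

### 7.2 Convex Functions that Dominate Curvature

The Hessian of a convex function is a matrix-valued measure, and the inequalities below are between such measures.

For functions $y=(y_0,\dots,y_j)$ on a $j$-system, consider the points that are regular for some $j$ of the $y_i$. There $y$ is an immersion into $\mathbb R^{j+1}$, with unit normal $\hat\nu$. Let $\mathcal M_y$ be $\hat\nu\hat\nu^T$ times the surface measure of the image, counted with multiplicity.

**Lemma 7.2.** *Let $0\le j\le k$. There is $L_j\le\Delta^{C(j+1)}$ such that the following hold for every $j$-system.*

*$(A_j)$ For all functions $u_1,\dots,u_j,z$, there is a convex $L_j$-Lipschitz $F$ on $\mathbb R^j$ such that every branch $\psi$ of $z$ over $u$ satisfies $\pm\nabla^2\psi\preceq\nabla^2F$ wherever $\|\nabla\psi\|<1$.*

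*$(B_j)$ For all functions $y_0,\dots,y_j$, there is a convex $L_j$-Lipschitz $F$ on $\mathbb R^{j+1}$ with $\mathcal M_y\preceq\nabla^2F$.*

The proof is by induction. Statement $(A_0)$ is empty. For $(B_0)$, sum $|x-y_0(\theta)|$ over the at most $\Delta$ regular points. For $j\ge1$ we prove $(A_j)$ and then $(B_j)$, and each step multiplies the Lipschitz constant by at most $\Delta^C$.

We use three observations.

* Rescaling $z$ extends $(A_j)$ to slopes below $\Lambda$, at the cost of a factor $\Lambda$.
* Convex $L$-Lipschitz functions vanishing at $0$ form a compact set, and the inequalities pass to limits.
* When the system depends on a parameter, the measurable selection theorem allows us to choose $F$ measurably and integrate over the parameter.

#### 7.2.1 Proof of $(A_j)$

Write $H=\nabla^2\psi$. It suffices to prove the inequality for densities, almost everywhere on the set where $H\ne0$. At such a point, one of the unit vectors $e_0=e_a$ or $e_0=(e_a+e_b)/\sqrt2$ satisfies $|e_0^THe_0|\ge\|H\|_F/(2j)$. We fix $e_0$, and add up the resulting functions at the end. Define

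$$Q_1=[u]^2\big(4-\|\nabla\psi\|^2\big),\qquad Q_2=[u]^6\Big((e_0^THe_0)^2-\frac{\|H\|_F^2}{(4j)^2}\Big),\qquad Q=Q_1Q_2 .$$

By (F1) these are polynomials, $\deg Q\le D_{j-1}$, and $Q_1>0$ forces $[u]\ne0$.

Let $\varepsilon>0$ be a regular value of $Q$ on the regular part of $Z$. It suffices to treat the points with $Q_1>0$ and $Q>\varepsilon$, and then let $\varepsilon\to0$. We call $Z\cap\{Q_1>0,\ Q=\varepsilon\}$ the *wall*. By (F2) and (F3), its image under $u$ lies in $\{q=0\}$ for a square-free $q$ of degree at most $\Delta$.

Take $e$ from Lemma 7.1, and use orthonormal coordinates $u=(u',t)$ with $t$ along $e$. Wherever $Q_1,Q_2>0$,

$$|\psi_{tt}|\ge\|H\|_F/(7j)>0.\tag{4}$$

Start at a point with $Q_1>0$, $Q>\varepsilon$ and $q(u)\ne0$, and lift the ray in direction $-e$ to $Z$. Both $Q_1$ and $Q_2$ stay positive until the lift reaches the wall, and by compactness it must reach it. With probability at least $1/2$, the wall near the hitting point is a graph $t=\omega(u')$ with $\|\nabla\omega\|\le\Delta^C$. Call such $e$ *good*, and set

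$$\psi_0(u')=\psi(u',\omega(u')),\qquad b(u')=\psi_t(u',\omega(u')).$$

By (4), $\psi_t$ is strictly monotone along the segment. Near the segment, its level sets $\{\psi_t=c\}$ are graphs $t=\phi_c(u')$ with $\|\nabla\phi_c\|\le7j$.

Consider the Schur complement $S=H-\nabla\psi_t\nabla\psi_t^T/\psi_{tt}$, which is a quadratic form in $u'$. At the point $(u',\phi_c(u'))$, it is the Hessian of the partial Legendre transform $\psi(u',\phi_c)-c\phi_c$. The $c$-derivative of this transform is $-\phi_c$, so $\partial_cS=-\nabla^2\phi_c$. Integrate from the wall, and compute $S$ at the wall by the chain rule. This gives

$$H=\frac{\nabla\psi_t\nabla\psi_t^T}{\psi_{tt}}-\int_b^{\psi_t}\nabla^2\phi_c(u')\,dc+\nabla^2\psi_0-b\,\nabla^2\omega-\frac{\nabla b\,\nabla b^T}{\psi_{tt}(u',\omega)}.\tag{5}$$

If $j=1$, only the first term is present. All levels $c$ that occur lie in $[-2,2]$. We dominate each term, with either sign, using (F2).

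1. The first term has absolute value at most $7j\,\nabla\psi_t\nabla\psi_t^T/\|\nabla\psi_t\|$. Apply $(B_{j-1})$ to the systems $\{\psi_t=c\}$, and integrate over $c\in[-2,2]$. By the coarea formula, $7j$ times the resulting function dominates this term.
2. For the second term, apply $(A_{j-1})$ to $t$ over $u'$ on the same systems, and integrate over $c$.
3. For the third and fourth terms, apply $(A_{j-1})$ to $z$ and to $t$ over $u'$ on the system $\{Q=\varepsilon\}$. Both slopes are at most $\Delta^C$.
4. By (4), the last term has absolute value at most $\Delta^C\,\nabla b\nabla b^T/\|\nabla b\|$. Apply $(B_{j-2})$ to the systems $\{Q=\varepsilon,\ \psi_t=c\}$, mapped by $u'$, and use the coarea formula again.

None of these systems depends on the starting point. We therefore obtain one convex function $F_e$, with Lipschitz constant at most $\Delta^C\max_{i<j}L_i$, such that $\pm H\preceq\nabla^2F_e$ at almost every starting point for which $e$ is good. By Fubini's theorem, $F=2\,\mathbb E_eF_e$ has the required property. ∎

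#### 7.2.2 Proof of $(B_j)$

We take the part of the surface whose normal lies in the positive orthant, and complete it to a surface without boundary by attaching cylinders over lower-dimensional systems. Stokes' theorem then produces a Lipschitz function with a kink along the completed surface.

*General position.* We may subtract small constants from $P$ and add small quadratic polynomials to the $y_i$. Compact pieces of the regular part move continuously in $C^1$, so a limit of functions $F$ for the perturbed systems works for the original one. By Sard's theorem, we may thus assume that the equations cut out $Z$ transversally, so that $Z$ is a compact manifold.

For nonempty $I\subset\{0,\dots,j\}$, let $N_I$ be the set of pairs $(\theta,\nu)$ such that $\nu$ is a probability vector with support $I$ and $\theta$ is a critical point of $\langle\nu,y\rangle$ on $Z$. Call such a pair a *fold* if $dy_I$ has rank $|I|-1$ on $T_\theta Z$, and the Hessian of $\langle\nu,y\rangle$ is nondegenerate on $\ker dy_I$.

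For fixed $(\theta,\nu)$, being critical imposes $j$ independent affine conditions on the perturbation. Failing to be a fold imposes a further nontrivial algebraic condition, since quadratic polynomials realize all 2-jets. Counting dimensions, for a generic perturbation we have $\dim N_I\le|I|-1$, and the non-folds have dimension at most $|I|-2$.

We require this also after each change of signs of the $y_i$. Then almost every normal has no zero coordinate. It therefore suffices to dominate the part $\mathcal M_y^+$ of $\mathcal M_y$ where a normal has all coordinates positive, and to sum over sign changes.

*Folds are regular points of smaller systems.* At a fold of type $I$, pick $i_0\in I$ and put $I'=I\setminus\{i_0\}$. Complete $y_{I'}$ to a chart of $Z$ by coordinates $\theta_a$, $a\in A$. In this chart, $N_I$ is given locally by the equations $\partial y_{i_0}/\partial\theta_a=0$ for $a\in A$.

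By (F1), appending these equations gives an $(|I|-1)$-system. The Hessian condition makes the fold regular for $y_{I'}$. Since $\sum_i\nu_i\ne0$, it is also regular for $(y_i-y_{i_0})_{i\in I'}$. With $i_0$ fixed for each $I$, at most $4^{k+1}$ such systems occur.

*The completed surface.* Fix a smooth function $\beta$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and tends to infinity. For $w\in\mathbb R^{j+1}$, put $\nu_i=\beta(w_i)$ and $s_i=\beta(-w_i)$. Define

$$N=\Big\{(\theta,w)\in Z\times\mathbb R^{j+1}:\ \sum_i\nu_i=1,\ \ \sum_i\nu_i\,dy_i|_{T_\theta Z}=0\Big\}.$$

The first equation defines a smooth oriented hypersurface $W$ in $\mathbb R^{j+1}$. The second is the vanishing of a section of $T^*Z$ over $Z\times W$. Adding a common linear function to the $y_i$ shifts this section arbitrarily at each point, so the section is transversal for a generic perturbation. Thus $N$ is a $j$-manifold without boundary. It is oriented, since its normal bundle is $T^*Z$.

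Let $\mathbf 1$ be the all-ones vector, and define the proper map

$$X:N\times[0,\infty)\to\mathbb R^{j+1},\qquad X(\theta,w,t)=y(\theta)+s+t\mathbf 1 .$$

On $N$ we have $\langle\nu,dy\rangle=0$ and $\nu_i\,ds_i=0$. Hence $\langle\nu,dX\rangle=dt$.

Outside a null subset of $N$, no $w_i$ vanishes and $(\theta,\nu)$ is a fold of type $I=\{i:w_i>0\}$. There $X$ is a local diffeomorphism. Let $\varsigma=\pm1$ be the sign of its Jacobian. On each local inverse, which we call a *sheet*, $t$ is a function of $x\in\mathbb R^{j+1}$, and

$$\nabla t=\nu,\qquad t(x)=x_{i_0}-\psi\big((x_i-x_{i_0})_{i\in I'}\big).\tag{6}$$

Here $\psi$ is a branch of $y_{i_0}$ on one of the systems above, and $\|\nabla\psi\|<1$. By (F3), at most $4^{k+1}\Delta$ sheets lie over any $x$.

All sheets with $I=\{0,\dots,j\}$ have the same sign. To see this, take a chart $\zeta$ on $Z$, and let $G=\partial(y_i-y_0)_{i\ge1}/\partial\zeta$. The derivative of the section with respect to $(\nu_1,\dots,\nu_j)$ is $G^T$. So, up to a fixed sign, $N$ is oriented there by $\operatorname{sign}(\det G)\,d\zeta$. The Jacobian of $X$ in the coordinates $(\zeta,t)$ is also $\det G$, up to a fixed sign. The two signs cancel, and we choose the orientation so that $\varsigma=1$ on these sheets.

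*Stokes' theorem.* Let $\xi(x)=\sum\varsigma\,\nu$, summed over the sheets above $x$. Then $\|\xi\|\le\Delta^C$. For a compactly supported smooth $j$-form $\alpha$ on $\mathbb R^{j+1}$,

$$\int\xi_i\,d\alpha=\int_{N\times[0,\infty)}\nu_i\,X^*d\alpha=\int_{\partial(N\times[0,\infty))}\nu_i\,X^*\alpha-\int_{N\times[0,\infty)}d\nu_i\wedge X^*\alpha .$$

The last two integrands are smooth and compactly supported. We may therefore discard the null set and evaluate them sheet by sheet. This identifies the distributional derivative of $\xi$:

$$D\xi=\sum_{\text{sheets}}\varsigma\Big(\|\nu\|\,\hat\nu\hat\nu^T\,\mathcal H^j|_{\{t=0\}}+1_{\{t>0\}}\nabla^2t\ dx\Big),\tag{7}$$

where $\hat\nu=\nu/\|\nu\|$ and $\mathcal H^j$ is surface measure. The right side is symmetric, so $\xi=\nabla E$ for a $\Delta^C$-Lipschitz function $E$.

The surface terms in (7) with $I=\{0,\dots,j\}$ sum to at least $\mathcal M_y^+/\sqrt{j+1}$. The other surface terms lie on cylinders over the images under $y_I$ of the smaller systems. They are dominated by the functions of $x_I$ given by $(B_{|I|-1})$. By (6), the terms $\nabla^2t$ are dominated using $(A_{|I|-1})$, with $|I|-1\le j$, after multiplying by the number of sheets.

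Adding all these convex functions to $E$ gives a function whose Hessian is at least $\mathcal M_y^+/\sqrt{j+1}$. It is therefore convex, and $(B_j)$ follows. This completes the proof of Lemma 7.2. ∎

### 7.3 Proof of Lemma 3.1

Let $L=\max(1,L_0,\dots,L_k)\le\Delta^{Ck}$ and $\tau_j=2\sqrt{pk}\,k^{(k-j)/2}$. Fix a $j$-system and a set $V$ of $j$ coordinates of $\mathbb R^p$. Put $u=\Psi_V$ and $J=\partial\Psi/\partial u$. Let $U$ be the set of points that are regular for $u$ and have $\|J\|_F<\tau_j$.

For a smooth convex function $f$ on $\mathbb R^p$, the area formula gives

$$\int_U\big|\det\nabla_u^2(f\circ\Psi)\big|\,du=\int_{\mathbb R^j}\#\{\text{critical points of }f\circ\Psi-\langle a,u\rangle\text{ in }U\}\,da.\tag{8}$$

Let $\mathcal N_j$ be the supremum of (8) over all $j$-systems, all $V$, and all such $f$ that are 1-Lipschitz. For $R$-Lipschitz $f$, the bound becomes $R^j\mathcal N_j$. By (F3), $\mathcal N_0\le\Delta$. We claim that

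$$\mathcal N_j\le2j(2\Gamma)^j\,\mathcal N_{j-1},\qquad\Gamma=5p\tau_0L.\tag{9}$$

*Making the function locally convex.* The polynomial $Q=[u]^2(\tau_j^2-\|J\|_F^2)$ has degree at most $D_{j-1}$, and $U=Z\cap\{Q>0\}$. It suffices to bound the integral over $U_\varepsilon=Z\cap\{Q\ge\varepsilon\}$ for regular values $\varepsilon>0$. This set is a compact manifold, and its boundary is given by a $(j-1)$-system.

Apply $(A_j)$ to each coordinate $\Psi_i$, and add the resulting functions. Mollify the sum at a small scale, and add $\sqrt{1+\|u\|^2}$. Since $U_\varepsilon$ is compact, this gives a smooth convex $(p\tau_jL+1)$-Lipschitz function $F$ with

$$\pm\sum_ib_i\nabla_u^2\Psi_i\prec\nabla^2F\quad\text{on }U_\varepsilon,\qquad\text{whenever }\|b\|_\infty\le1.$$

Put $\tilde f(x)=f(x)+2F(x_V)$. Since

$$\nabla_u^2(f\circ\Psi)=J^T(\nabla^2f)J+\sum_i\partial_if\ \nabla_u^2\Psi_i$$

and the first term is positive semidefinite, we have $\pm\nabla_u^2(f\circ\Psi)\prec\nabla_u^2(\tilde f\circ\Psi)$. Replacing $f$ by $\tilde f$ therefore increases the integral over $U_\varepsilon$, and makes every interior critical point a nondegenerate minimum. Both the Lipschitz constant of $\tilde f$ and $\|\nabla_u(\tilde f\circ\Psi)\|$ are at most $\Gamma$. In particular, only $a\in[-\Gamma,\Gamma]^j$ contribute.

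*Passing to the boundary.* For almost every $a$, Morse's index formula [23] applies to $\tilde f\circ\Psi-\langle a,u\rangle$. It states that the Euler characteristic of $U_\varepsilon$ is the signed number of interior critical points, plus the signed number of critical points on $\partial U_\varepsilon$ at which the gradient points inward. Here all interior signs are positive.

Apply the same formula to $-\langle a,u\rangle$, which has no interior critical points, and subtract. The number of interior critical points of $\tilde f\circ\Psi-\langle a,u\rangle$ is then at most the total number of critical points of these two functions restricted to $\partial U_\varepsilon$.

At a boundary point, let $i\in V$ index a component of the normal to $u(\partial U_\varepsilon)$ with largest absolute value. The coordinates in $V\setminus\{i\}$ form a chart of the boundary, in which the Jacobian of $\Psi$ has Frobenius norm less than $\sqrt j\,\tau_j\le\tau_{j-1}$.

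For fixed $a_i$, both $\tilde f(x)-a_ix_i$ and $-a_ix_i$ are convex and $2\Gamma$-Lipschitz. Integrating over the other coordinates of $a$ bounds each boundary count in this chart by $(2\Gamma)^{j-1}\mathcal N_{j-1}$. Integrating over $a_i$ and summing over $i$ proves (9). Consequently,

$$\log\mathcal N_k\le Ck^2\log\Gamma+\log\Delta\le Ck^3\log\Delta\le Ck^4(k\log k+\log d).$$

*Conclusion.* Rescale the parameters so that the $\theta_i$ lie in the open unit ball, and lift them to the upper hemisphere in $\mathbb R^{k+1}$. The sphere is the zero set of the empty $k$-system. Assign to each $\theta_i$ a set $V$ that maximizes the absolute value of the $k\times k$ minors of $D\Psi(\theta_i)$. The corresponding matrix $J_i$ has entries at most one in absolute value, so $\theta_i\in U$. There are at most $p^k$ sets $V$, and we treat each one separately.

Let $f$ be convex and $R$-Lipschitz, and put $A_i=\partial f(\Psi(\theta_i))$. If $a$ lies in the interior of $J_i^TA_i$, the subgradient inequality shows that $f\circ\Psi-\langle a,u\rangle$ has a strict local minimum at $\theta_i$. Every sufficiently fine mollification of $f$ then has a corresponding critical point near $\theta_i$. By (8) and Fatou's lemma,

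$$\sum_{i\text{ assigned to }V}\operatorname{vol}_k(J_i^TA_i)\le R^k\mathcal N_k .$$

Finally, $\operatorname{vol}_k(\Pi_iA_i)\le\operatorname{vol}_k(J_i^TA_i)$, because $J_i^TJ_i\succeq I$. Summing over $V$ proves the lemma. ∎
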